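# A random leading term for the optimal bandwidth, and its recovery by pre-asymptotic substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Huang [1999, Statist. Probab. Lett., 43, 309–316] found that the sampled design affects the conditionally optimal bandwidth of local linear regression only beyond its leading term. We show that the leading term itself can be random when the error is weighted by the design density over its whole support. The setting is homoscedastic local polynomial regression of odd degree $p$, with the Gaussian kernel, a global bandwidth tending to zero, and no ridging or trimming. The regression function has a bounded, continuous, nontrivial derivative of order $p+1$, and the design is symmetric with light, regular tails. For a normal design, the optimal bandwidth divided by $n^{-1/(2p+4)}(\log n)^{(p-2)/(p+2)}$ has a nondegenerate limit law. In particular, the best error of the local linear estimator is of order $(n\log^2n)^{-2/3}$ instead of $n^{-4/5}$. We identify the limit law and the tail exponent at which this behaviour begins. Beyond that exponent no asymptotically deterministic selector is asymptotically optimal, whereas pre-asymptotic substitution with consistent, clipped pilot estimates is.

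*Keywords:* Bandwidth selection; Conditional variance; Local polynomial regression; Sparse design; Stable law

## 1. Introduction

The accuracy of a local polynomial smoother is usually assessed conditionally on the design points. The bandwidth $h_{\rm OPT}$ that minimizes the conditional mean integrated squared error (MISE) is then a random variable. Standard theory replaces it by a deterministic approximation, and many selection rules aim at that approximation.

Ruppert et al. (1995) weight the MISE by the design density and plug estimates into the asymptotic formula for $h_{\rm OPT}$. Fan and Gijbels (1995) instead substitute pilot estimates into finite-sample expressions for the bias and variance. For local linear fitting with a design density bounded away from zero, Fan and Huang (1999) obtain $h_{\rm OPT}=a_1n^{-1/5}+O_P(n^{-3/5})$ with $a_1$ nonrandom. They also show that the pre-asymptotic selector agrees with its plug-in counterpart to relative order $n^{-2/5}$.

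Sparse designs are known to be troublesome. Seifert and Gasser (1996) show that nearly coincident design points can make the variance of a local polynomial fit arbitrarily large, and that its expectation is infinite for compactly supported kernels. Cheng et al. (1997) and Deng et al. (2001) study shrinkage and ridging as remedies. Hall and Marron (1997) prove that where the design density is positive, the local linear estimator with the Gaussian kernel needs no such remedy. Hall et al. (1997) and Gaïffas (2005) treat estimation near a zero of the design density, and Kohler et al. (2009) show that suitable estimators keep the usual global rates for unbounded designs.

This paper asks whether the leading term of $h_{\rm OPT}$ can be random, and whether pre-asymptotic substitution then gains anything over plugging in. Both answers are yes, already for the Gaussian kernel, a normal design and the weight of Ruppert et al. For symmetric designs with light, regular tails and every odd degree $p$, Theorem 1 adds a stable process of index $1/2$ to the usual expansion of the integrated variance. Theorem 2 shows that this term determines $h_{\rm OPT}$ once the tail exponent of the design exceeds $(4p+4)/(4p+5)$. Theorem 3 shows that pre-asymptotic substitution follows the random optimum, while no asymptotically deterministic rule can. We are not aware of an earlier limit law of this kind for the conditional MISE or its minimizer.

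Section 2 fixes notation. Section 3 treats the conditional MISE and its minimizer, and Section 4 treats the selector. All proofs are in Section 5.

## 2. Local polynomial fitting

We observe $n$ independent copies of $(X,Y)$, where $Y=m(X)+\sigma\varepsilon$ and $\sigma>0$. The error $\varepsilon$ is independent of $X$, with mean 0 and variance 1. The design has density $f$ and distribution function $F$. The data are labelled so that $X_1<\dots<X_n$.

Let $K(u)=e^{-u^2/2}$ and $k_j=K\{(X_j-x)/h\}$. Fit a polynomial of odd degree $p$ by least squares with weights $k_j$, and write its value at $x$ as $\sum_j\ell_j(x)Y_j$. The conditional bias and variance are $e_h(x)$ and $\sigma^2v_h(x)$, where
$$e_h(x)=\sum_j\ell_j(x)m(X_j)-m(x),\qquad v_h(x)=|\ell(x)|^2=\sum_j\ell_j(x)^2 .$$
The conditional MISE with weight $f$ is
$$M(h)=B(h)+\sigma^2V(h),\qquad B(h)=\int e_h^2f,\qquad V(h)=\int v_hf. \tag{2.1}$$
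Fix any sequence $\bar h_n\to0$ with $\bar h_n=n^{-o(1)}$, and let $h_{\rm OPT}$ be a minimizer of $M$ over $\mathcal H_n=(0,\bar h_n]$. In Theorems 2 and 3, minimizers exist with probability tending to one.

We use two classical facts about least squares. First, by the Gauss–Markov theorem, $\ell(x)$ minimizes $\sum_j\ell_j^2/k_j$ among all weight vectors that reproduce polynomials of degree $p$ at $x$. Second, by the identity of Jacobi (1841), the fit is an average of interpolating polynomials:
$$\ell(x)=\sum_{|S|=p+1}\pi_S\lambda^S,\qquad \pi_S\propto\prod_{j\in S}k_j\prod_{j,k\in S,\ j<k}(X_k-X_j)^2,\qquad\sum_S\pi_S=1. \tag{2.2}$$
Here $\lambda^S_j=\prod_{k\in S\setminus\{j\}}(x-X_k)/(X_j-X_k)$ for $j\in S$, and $\lambda_j^S=0$ otherwise.

Let $K^*$ be the equivalent kernel of the fit (Fan and Gijbels, 1996). Its moment $\mu=\int u^{p+1}K^*(u)\,du$ satisfies $|\mu|=1\cdot3\cdots p$. Put
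$$\beta=m^{(p+1)}/(p+1)!,\qquad\theta=\mu^2\int\beta^2f .$$

## 3. Asymptotic expansion

The following conditions are assumed.

(A1) The density $f$ is symmetric about 0, is continuous and positive on an open interval $\mathcal X$, and vanishes elsewhere.

(A2) The function $q(u)=f(F^{-1}(u))$ is regularly varying at 0 with index $\kappa$, where $(2p+2)/(2p+3)<\kappa\le1$.

(A3) The derivative $m^{(p+1)}$ is bounded, continuous and not identically zero on $\mathcal X$.

The index $\kappa$ is the tail exponent of Parzen (1979). It equals 1 for normal, logistic and Laplace designs, and $d/(d+1)$ for $f(x)\propto(1-x^2)_+^d$. If $\kappa<1$, then $\mathcal X$ has finite length $|\mathcal X|$, and we put $\nu=|\mathcal X|\int K^{*2}$. If $\kappa=1$, we put $\nu=0$.

We index bandwidths by a sequence $N=n^{a+o(1)}$, with $0<a<1$, and define
$$h_n=\frac1{2n\,q(N/n)\sqrt{\log N}},\qquad Q=\frac{2^{p-1}}{p!\,(p-1)!}\,N(\log N)^{p-1}. \tag{3.1}$$
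Then $h_n=n^{-1+\kappa(1-a)+o(1)}$. Roughly $N$ points in each tail are so widely spaced that the fit nearly interpolates them. Some $p+1$ consecutive points among them are unusually close together, and extrapolating from such a cluster produces weights of order $Q$.

To describe the effect, define for $A,A',\rho>0$
$$\Psi(A,A',\rho)=\frac2{2p+1}\left[\Big(\frac{A^2-\rho^2}{2A}\Big)^{2p+1}+\Big(\frac{A'^2-\rho^2}{2A'}\Big)^{2p+1}\right]_+ .$$
This function is continuous, nonincreasing in $\rho$, and positive exactly when $AA'>\rho^2$. Let $(y_i,z_i,A_i,A_i')$ be the points of a Poisson process on $(0,\infty)^4$ with intensity $2e^{-A-A'}dy\,dz\,dA\,dA'$. Set
$$Z(t)=\sum_iz_i^{-2}\,\Psi(A_i,A_i',ty_i^\kappa),\qquad t>0. \tag{3.2}$$
Since $\int_0^\infty(1-e^{-s/z^2})\,dz=\sqrt{\pi s}$, we have
$$Ee^{-sZ(t)}=\exp(-c_0t^{-1/\kappa}\sqrt s),\qquad c_0=2\sqrt\pi\int_0^\infty E\sqrt{\Psi(A,A',y^\kappa)}\,dy\in(0,\infty),$$
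where $A$ and $A'$ are independent standard exponentials. Thus $Z(t)$ is positive stable with index $1/2$. By monotonicity the series converges locally uniformly, so $Z$ is continuous and nonincreasing, with $Z(0+)=\infty$.

**Theorem 1.** *Assume* (A1)–(A3), *and let $h_n$ and $Q$ be as in* (3.1). *For each $T>1$, uniformly for $h=th_n$ with $t\in[1/T,T]$,*
$$B(h)=\theta h^{2p+2}\{1+o_P(1)\}+o_P(Q^2/n),$$
$$V(h)=\frac{\nu}{nh}\{1+o_P(1)\}+\frac{Q^2}{n}Z_n(t),$$
*where $Z_n$ depends only on the design and converges in distribution to $Z$ in $C[1/T,T]$.*

The two variance terms exchange roles at the exponent
$$\kappa_p=\frac{4p+4}{4p+5}.$$
If $\kappa>\kappa_p$, continuity and regular variation of $q$ allow us to choose $N$ so that
$$\theta h_n^{2p+2}=\frac{\sigma^2Q^2}{n}. \tag{3.3}$$
For this choice $h_n=n^{-\gamma+o(1)}$ and $a=\tfrac12-(p+1)\gamma$, where
$$\gamma=\frac{2-\kappa}{2+(2p+2)\kappa}<\frac1{2p+3}.$$

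**Theorem 2.** *Assume* (A1)–(A3).

1. *Let $\kappa>\kappa_p$, and let $h_n$ satisfy* (3.3). *Almost surely, $\Lambda(t)=t^{2p+2}+Z(t)$ has a unique minimizer $\tau\in(0,\infty)$. The law of $\tau$ has unbounded support, and*
$$\left(\frac{h_{\rm OPT}}{h_n},\ \frac{M(h_{\rm OPT})}{\theta h_n^{2p+2}}\right)\xrightarrow{\ d\ }\big(\tau,\Lambda(\tau)\big).$$

2. *If $\kappa<\kappa_p$, the classical formula holds:*
$$h_{\rm OPT}=\left\{\frac{\sigma^2\nu}{(2p+2)\theta n}\right\}^{1/(2p+3)}\{1+o_P(1)\}.$$

For the standard normal design $q(u)\sim u\sqrt{2\log(1/u)}$, so
$$h_n\asymp n^{-1/(2p+4)}(\log n)^{(p-2)/(p+2)}.$$
Apart from logarithms, the best MISE has order $n^{-(p+1)/(p+2)}$, the usual rate for two covariates. For local linear fitting,
$$h_n\sim\left(\frac{9\sigma^2}{10\,\theta\,n\log^2n}\right)^{1/6},$$
and the best MISE has exact order $(n\log^2n)^{-2/3}$ in probability. By Theorem 1, a bandwidth of order $n^{-1/5}$ gives the larger order $n^{-3/5}/\log^2n$.

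Unbounded support is not essential. For $p=1$ and $f(x)\propto(1-x^2)_+^d$ with $d>8$, the constant $a_1$ of Fan and Huang is finite and positive, yet $a_1n^{-1/5}$ has the wrong order. This does not conflict with their theorem, which assumes a compactly supported kernel and a design density bounded away from zero.

The slower rate is a property of the unmodified smoother. Steps 1 and 2 of Section 5 show that setting the estimate to zero in the sparse tails restores the usual rate, up to a factor $n^{o(1)}$. Also, $N$ grows slowly, and we make no claim about the accuracy of the limit at moderate sample sizes.

## 4. Pre-asymptotic substitution

Put $\eta_k(x)=\sum_j\ell_j(x)(X_j-x)^k$. Following Fan and Gijbels (1995), let $\hat h$ minimize over $\mathcal H_n$ the criterion
$$\hat M(h)=\int\Big[\big\{\hat\beta_{p+1}(x)\eta_{p+1}(x)+\hat\beta_{p+2}(x)\eta_{p+2}(x)\big\}^2+\hat\sigma^2v_h(x)\Big]\hat w(x)\,dx. \tag{4.1}$$
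For $p=1$ this is criterion (4.3) of Fan and Huang (1999), with weight $\hat w$.

If $f$ is known, take $\hat w=f$. Otherwise let $k=\lceil\log^2n\rceil$, and take
$$\hat w(x)=\frac{2k}{n(X_{i+k}-X_{i-k})}\quad\text{for }X_i<x\le X_{i+1},\quad k^2\le i\le n-k^2, \tag{4.2}$$
with $\hat w=0$ elsewhere. The pilot estimates must satisfy the following condition.

(A4) In probability, $\hat\sigma\to\sigma$ and $\int(\hat\beta_{p+1}-\beta)^2f\to0$. Moreover $|\hat\beta_{p+1}|\le\log n$, and $|\hat\beta_{p+2}|$ is bounded by a constant.

For $\kappa>\kappa_p$, (A4) is met by the variance estimator of Rice (1984) together with the clipped coefficients of a fit of degree $p+2$ with bandwidth $n^{-1/(2p+5)}$. This is verified at the end of Section 5.

**Theorem 3.** *Assume* (A1)–(A4) *with $\kappa>\kappa_p$, and let $h_n$ satisfy* (3.3).

1. *For either choice of $\hat w$, we have $\hat h/h_{\rm OPT}\to1$ and $M(\hat h)/M(h_{\rm OPT})\to1$ in probability.*

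2. *Let $\tilde h\in\mathcal H_n$ be any selector such that $\tilde h/c_n\to1$ in probability for some nonrandom $c_n$. Then for every $C<\infty$,*
$$\liminf_{n\to\infty}P\{M(\tilde h)>C\,M(h_{\rm OPT})\}>0 .$$

3. *If $\tilde h/h_n\to0$ in probability, then $M(\tilde h)/M(h_{\rm OPT})\to\infty$ in probability.*

Part 3 covers every plug-in rule of the classical order $n^{-1/(2p+3)}$, even with additional logarithmic factors. Part 2 shows that correcting the order and the constant is not enough, even when $m$, $\sigma$ and $f$ are known. The criterion (4.1) succeeds because it uses the exact conditional variance, which records where the clusters fell.

## 5. Proofs

**Preliminaries.** Write
$$L=\log n,\qquad \omega=e^{\sqrt L},\qquad r=2h_n\sqrt{\log N}=\frac1{nq(N/n)}.$$
Unless stated otherwise, $h=th_n$ with $t\in[1/T,T]$. Bounds on random quantities hold with probability tending to one, uniformly in the indices, in $x$ and in $h$. The positive constants $c$ and $C$ may change from line to line.

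Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give, for each $\epsilon>0$,
$$c\,(u'/u)^{4/5}\le q(u')/q(u)\le C_\epsilon(u'/u)^{1+\epsilon},\qquad0<u\le u'\le3/4. \tag{5.1}$$
By the uniform convergence theorem for regularly varying functions, $q(u')/q(u)\to1$ uniformly in this range as $u'/u\to1$. Since $(F^{-1})'=1/q$, we have $|F^{-1}(u)|\le C_\epsilon u^{-\epsilon}$ for $u\le1/2$. Hence $X$ has all moments and $\max_i|X_i|\le n^{o(1)}$. Also, $f$ is bounded.

Bernstein's inequality, applied to intervals with endpoints at the quantiles $F^{-1}(j/n)$, shows that simultaneously for all intervals $J$,
$$\big|\#\{i:X_i\in J\}-nP(J)\big|\le C\big\{\sqrt{nP(J)L}+L\big\}. \tag{5.2}$$

Let $X_0$ and $X_{n+1}$ be the endpoints of $\mathcal X$. Put $I_i=(X_i,X_{i+1}]$ and $G_i=X_{i+1}-X_i$. We may write $P(I_i)=E_i/\sum_{j=0}^nE_j$ with independent standard exponentials $E_j$. Then $n^{-2}\le E_i\le2L$ for all $i$, and all distances between design points lie in $[n^{-4},n]$.

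Split $\mathcal X$ into a sparse and a dense part,
$$\mathcal S=\{x:\min(F(x),1-F(x))<NL^5/n\},\qquad\mathcal D=\mathcal X\setminus\mathcal S .$$
The left half of $\mathcal S$ is covered by $I_0,\dots,I_{n_1}$, where $n_1=\lceil2NL^5\rceil$. We describe this half, the other being symmetric.

Put $s_i=1/\{nq(i/n)\}$ and $\rho_i=r/s_i$. By the strong law, $nF(X_i)/i$ lies in $[1/L,L]$ for all $i\ge1$, and tends to 1 uniformly for $i\ge N^{1/2}/2$. So for $1\le i,j\le2n_1$ with $|j-i|\le L^{12}$, we have $L^{-C}\le G_j/(s_iE_j)\le L^C$. If also $i\ge N^{1/2}$, then
$$s_j\sim s_i,\qquad G_j\sim s_iE_j,\qquad f\sim1/(ns_i)\ \text{ on }I_j. \tag{5.3}$$

By *block $b$* we mean the points with indices $S_b=\{b,\dots,b+p\}$. Its *spacings* are $E_b,\dots,E_{b+p-1}$, and $\Pi_b$ is their product.

A product of $p$ independent exponentials of rate $c$ has a decreasing density. Writing the factors as $y^{\alpha_j}$ shows that this density at $y<1$ is
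$$c^p\Big(\log\frac1y\Big)^{p-1}\int_{\sum\alpha_j=1}\exp\Big(-c\sum_jy^{\alpha_j}\Big)\,d\alpha_1\cdots d\alpha_{p-1}\ \sim\ \frac{c^p\{\log(1/y)\}^{p-1}}{(p-1)!} \tag{5.4}$$
as $y\to0$, by dominated convergence. For the same reason, the conditional law of $(\alpha_j)$, given that the product equals $y$, tends to the uniform law on the simplex.

**Proof of Theorem 1.**

*Step 1: the dense part.* Let $x\in\mathcal D$ with $u=F(x)\le1/2$. By (5.1), $nh_nf(x)\ge L^3$ and $hLq(u)/u\le n^{o(1)}/N\to0$. Hence $f(x')/f(x)\to1$ for $|x'-x|\le hL$. On subintervals of this window, the error in (5.2) is at most $CL\sqrt{nhf(x)}=o(nhf(x))$. Integration by parts gives
$$\frac1{nhf(x)}\sum_j\phi\Big(\frac{X_j-x}h\Big)\to\int\phi \tag{5.5}$$
for $\phi(u)=u^kK(u)$, $|u|^kK(u)$ and $u^kK^2(u)$. Points outside the window add at most $ne^{-L^2/4}$ to the sum.

The normalized moment matrix of the fit therefore converges, and
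$$v_h(x)\sim\frac{\int K^{*2}}{nhf(x)},\qquad\eta_{p+1}(x)\sim\mu h^{p+1},\qquad\sum_j|\ell_j||X_j-x|^k\le C_kh^k. \tag{5.6}$$
By Taylor's formula, $h^{-p-1}e_h-\mu\beta$ is bounded on $\mathcal D$ and tends to zero uniformly on compact subsets of $\mathcal X$. Thus
$$\int_{\mathcal D}e_h^2f\sim\theta h^{2p+2},\qquad\int_{\mathcal D}v_hf\sim\frac{|\mathcal D|\int K^{*2}}{nh}.$$
If $\kappa<1$, then $|\mathcal D|\to|\mathcal X|$. If $\kappa=1$, then $|\mathcal D|=n^{o(1)}$ and $h=N^{-1+o(1)}$, so the second integral is $o(Q^2/n)$.

*Step 2: bias in the sparse part.* Put $d_j=|X_j-x|$, and let $d_{(k)}$ be the $k$th smallest of these distances. The polynomial interpolating $m$ on $S$ errs at $x$ by at most $\sup|\beta|\prod_{j\in S}d_j$. The same interpolation formula applies to $(\cdot-x)^{p+1}$ and $(\cdot-x)^{p+2}$. By (2.2),
$$|e_h|+|\eta_{p+1}|+|\eta_{p+2}|\le C(n^{o(1)}+|x|)^{p+2}.$$
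Since $X$ has all moments, Hölder's inequality gives
$$\int_{\mathcal S}(m^2+e_h^2+\eta_{p+1}^2+\eta_{p+2}^2)f\le N^{1+o(1)}/n. \tag{5.7}$$
This proves the expansion of $B$. It remains to show that $nQ^{-2}\int_{\mathcal S}v_hf$ converges in distribution to $Z$.

*Step 3: localization.* Let $0<h\le h_1$. Call a design point *near* $x$ if $d_j\le d_{(p+1)}+C_0h_1\sqrt L$, and call $S$ near if all its points are. If $S$ is not near, comparison with the set of the $p+1$ closest points gives $\pi_S\le n^{5p(p+1)-C_0^2/2}$. For $C_0=C_0(p)$ large enough, it follows that
$$\sum_{S\text{ not near}}\pi_S\le n^{-1},\qquad\sum_{S\text{ not near}}\pi_S\|\lambda^S\|_1\le n^{-1}(1+|x|)^p. \tag{5.8}$$
These sets change $(\int_{\mathcal S}v_hf)^{1/2}$ by $O(1/n)$, so we omit them whenever we use (2.2).

Take $h_1=Th_n$, so that near points satisfy $d_j\le d_{(p+1)}+Cr$. By (5.1) and (5.2), an interval of length $Cr$ in $\{F\le4n_1/n\}$ contains at most $CL^{10}$ points. So if $x\in I_i$ with $i\le n_1$, every near point has $|j-i|\le L^{11}$.

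If $j\in S$ and $b=j-\#\{k\in S:k<j\}$, then block $b$ contains $j$, and
$$\prod_{k\in S\setminus\{j\}}|X_j-X_k|\ge G_b\cdots G_{b+p-1}. \tag{5.9}$$

*Step 4: two negligible regions.* First let $x\in I_i$ with $1\le i\le N^{1/2}$, so that $r\le Cs_i$. By (5.4), $\min_{b\le2N^{1/2}}\Pi_b\ge N^{-3/5}$. Then (5.9) gives $|\ell(x)|\le L^CN^{3/5}$.

On $I_0$ the same bound holds with the extra factor $\{1+(X_1-x)/s_1\}^p$. By (5.1), this factor is at most $L^C\{F(X_1)/F(x)\}^{1/4}$. Hence the cells with $0\le i\le N^{1/2}$ contribute at most $L^CN^{17/10}/n$ to $V$.

From now on $N^{1/2}<i\le n_1$. Put $k_0=21p$ and $H_i=E_i+\dots+E_{i+k_0-1}$. Then $d_{(k_0)}\le2s_iH_i$ on $I_i$. Call $x$ *exposed* if $d_{(k_0)}>r/(2T)$.

Among any $k_0-1$ consecutive $E_j$ with $j\le2n_1$, at least $p$ exceed $N^{-1/(10p)}$, except on an event of probability $O(n_1N^{-2})$. So the $k_0$ points closest to $x$ include a set $S$ with $|\lambda^S|^2\le L^CN^{1/5}$. If $x$ is not exposed, then $k_j\ge N^{-1/2}$ on $S$, and the Gauss–Markov property gives
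$$v_h(x)\le\sum_j\ell_j^2/k_j\le\sum_{j\in S}(\lambda^S_j)^2/k_j\le N^{3/4}.$$
Such $x$ contribute at most $N^{3/4}P(\mathcal S)=o(Q^2/n)$.

*Step 5: reduction to finitely many blocks.* Assign each exposed $x\in I_i$ to the block $b$ with the smallest $\Pi_b$ among those containing a near point. This assignment does not depend on $h$.

Exposure implies that $\rho_b\le CH_i$ and that all near points lie within $Cs_iH_i$ of $x$. By (5.3) and (5.9), $|\ell(x)|\le CH_i^p/\Pi_b$. Let $\Sigma_{ib}$ be the sum of the $E_j$ with $j$ strictly between $i$ and the set $\{b,\dots,b+p-1\}$. Then also $\Sigma_{ib}\le CH_i$.

Since $P(I_i)\le2H_i/n$, the points assigned to $b$ contribute to $nQ^{-2}V$ at most
$$\xi_b=\frac{Cw_b^2W_b}{(Q\Pi_b)^2},\qquad w_b=(1+\rho_b)^{-2},\qquad W_b=\sum_{i\le n_1}\frac{(1+H_i)^{2p+7}}{(1+\Sigma_{ib})^2}.$$
The sum $\Sigma_{ib}$ is independent of the spacings of $b$, and $E(1+\Sigma_{ib})^{-4}\le C(1+|i-b|)^{-4}$. By the Cauchy–Schwarz inequality, the conditional mean of $W_b$ given these spacings is at most
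$$C\prod_{j=b}^{b+p-1}(1+E_j)^{2p+7}\le C\prod_{j=b}^{b+p-1}e^{E_j/2}.$$
Therefore, for any event $\mathcal A$ determined by these spacings,
$$E[\min(1,\xi_b);\mathcal A]\le C\,E'\big[\min\{1,w_b^2/(Q\Pi_b)^2\};\mathcal A\big], \tag{5.10}$$
where under $E'$ the spacings are exponential with rate $1/2$.

Fix $R>1$. Call block $b$ *retained* if:

(i) $N/R\le b\le RN$;

(ii) $R^{-2}\le Q\Pi_b\le R$;

(iii) its spacings are all below $1/\omega$, and any two of them differ by a factor of at least $\omega$.

We sum (5.10) over the blocks $b\le2n_1$ that are not retained. Since $w_b\ge L^{-C}$, (5.4) shows that (5.10) is always at most $Cw_b/N$. By (5.1), $\sum_bw_b\le CN$, and the blocks violating (i) contribute at most $CR^{-3/5}$.

Among blocks satisfying (i), the event $Q\Pi_b>R$ contributes at most $C\sum_bw_b^2/(RN)\le C/R$. The event $Q\Pi_b<R^{-2}$ contributes at most $RN\cdot C/(R^2N)=C/R$. Given (ii), condition (iii) fails with probability $o(1)$, by the limit law of $(\alpha_j)$. Hence
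$$\limsup_nE\min\Big(1,\sum_{b\text{ not retained}}\xi_b\Big)\le CR^{-3/5}, \tag{5.11}$$
with $C$ independent of $R$.

*Step 6: one retained block.* Constants may now depend on $R$. The expected number of retained blocks is bounded. By a union bound, for every retained $b$, all $E_j$ with $|j-b|\le L^3$ other than its own spacings exceed $L^{-4}$.

Put $s=s_b\asymp r$ and $U_b=\{x:|x-X_b|\le L^2r\}$. By (5.2), only $O(L^2)$ design points lie within $4L^2r$ of $X_b$. Consequently:

- the sets $U_b$ are disjoint, and $U_b$ contains every $x$ assigned to $b$;
- for $x\in U_b$ there are at most $L^C$ near sets;
- two distinct points within $4L^2r$ of $X_b$ are at a distance between $sL^{-C}$ and $sL^C$, unless both lie in block $b$.

For $j\in S_b$, put $D_j=\prod_{k\in S_b\setminus\{j\}}(|X_j-X_k|/s)$. By (iii), $D_j\sim\Pi_b$ if the spacings increase away from $X_j$ on both sides, and $D_j\ge\omega\Pi_b/2$ otherwise.

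Call the block *V-shaped* if its spacings first decrease and then increase, monotone sequences included. Of the $p!$ orderings, $2^{p-1}$ are V-shaped. In a V-shaped block, $D_j\sim\Pi_b$ exactly at the two ends of the smallest spacing. In any other block this holds for no $j$.

A near set $S\ne S_b$ omits a point of the block, and so the denominator of each $\lambda^S_j$, $j\in S\cap S_b$, lacks a factor of size at most $Cs/\omega$. This gives $|\lambda^S|\le L^CQ/\omega$. Writing $u=(x-X_b)/s$, we obtain on $U_b$
$$|\ell(x)|=\mathbf 1\{b\text{ is V-shaped}\}\,\pi_{S_b}\frac{\sqrt2\,|u|^p}{\Pi_b}\{1+o(1)\}+O(Q\omega^{-1/2}). \tag{5.12}$$
The last term is negligible after integration, since $P(U_b)\le CL^2/n$.

It remains to find $\pi_{S_b}$ for a V-shaped block. Put
$$\Delta(x)=\min_{j\notin S_b}d_j^2-(x-X_b)^2 .$$
Note that $d_j^2=(x-X_b)^2+o(r^2)$ for $j\in S_b$, that $\min_jD_j=N^{-1+o(1)}$, and that $\exp\{-r^2/(2h_n^2)\}=N^{-2}$. Fix $\epsilon>0$.

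Suppose first that $\Delta(x)\ge(1+\epsilon)t^2r^2$, and allow any $0<h\le th_n$. Let the near set $S$ be obtained by replacing $k\ge1$ points of $S_b$. In (2.2), the product of squared distances grows by a factor of at most $L^C(\min_jD_j)^{-2k}=N^{2k+o(1)}$. The product of kernel weights is multiplied by at most $N^{-2k(1+\epsilon)+o(1)}$. So $\pi_S/\pi_{S_b}\le N^{-\epsilon}$, and $\pi_{S_b}\to1$.

Suppose next that $\Delta(x)\le(1-\epsilon)t^2r^2$ and $h=th_n$. Replace one end of the smallest spacing by the point outside the block that is closest to $x$. This multiplies the weight in (2.2) by at least $N^{2-2(1-\epsilon)-o(1)}$. So $\pi_{S_b}\le N^{-\epsilon}$.

An outside point at $X_b+sD$ has $d_j^2-(x-X_b)^2=s^2(D^2-2Du)$, and $(D^2-\rho^2)/(2D)$ increases with $D>0$. Thus, with $\rho=t\rho_b$, the inequality $\Delta(x)>t^2r^2$ is equivalent to
$$-\frac{A'^2-\rho^2}{2A'}<u<\frac{A^2-\rho^2}{2A},$$
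where $A=(X_{b+p+1}-X_b)/s\sim E_{b+p}$ and $A'=G_{b-1}/s\sim E_{b-1}$. The integral of $2u^{2p}$ over this interval is $\Psi(A,A',\rho)$.

Square (5.12), integrate using (5.3), and let $\epsilon\to0$. Since $\rho_b\sim(b/N)^\kappa$ and $\Psi$ is continuous, uniformly in $t$,
$$\frac n{Q^2}\sum_{b\text{ retained}}\int_{U_b}v_hf=\sum_{b\text{ retained, V-shaped}}\frac{\Psi\{E_{b+p},E_{b-1},t(b/N)^\kappa\}}{(Q\Pi_b)^2}+o_P(1). \tag{5.13}$$
Let $Z_{n,R}(t)$ be the sum on the right, taken over both tails. The first case above, with $\epsilon=3$, also gives
$$\inf_{0<h\le th_n}nQ^{-2}V(h)\ge Z_{n,R}(2t)-o_P(1). \tag{5.14}$$

*Step 7: the Poisson limit.* Consider the points $(b/N,Q\Pi_b,E_{b+p},E_{b-1})$ of the retained V-shaped blocks in both tails. By (5.4) and the definition of $Q$, their mean measure converges to $2e^{-A-A'}dy\,dz\,dA\,dA'$ on $[1/R,R]\times[R^{-2},R]\times(0,\infty)^2$.

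We apply the Chen–Stein bound (Arratia et al., 1989, Theorem 1). Suppose that each of a family of indicators is independent of all those outside its neighbourhood. Then their sum is within total variation distance $C\sum(P_bP_{b'}+P_{bb'})$ of a Poisson variable with the same mean. The sum is over neighbours, $P_b$ is a success probability, and $P_{bb'}$ is the joint success probability for $b\ne b'$, with $P_{bb}=0$.

Here the neighbours of $b$ are the $b'$ with $|b-b'|\le p+1$, and $P_b=O(1/N)$. Also $P_{bb'}\le C/(N\omega)$, because block $b'$ needs a spacing below $1/\omega$ that does not belong to block $b$. The bound therefore tends to zero for the count in any finite union of rectangles, and the point process converges to the Poisson process with the stated intensity.

Consequently $Z_{n,R}$ converges in distribution in $C[1/T,T]$ to the corresponding partial sum of (3.2). As $R\to\infty$, these partial sums converge uniformly to $Z$. Together with Step 4, (5.11) and (5.13), this proves the theorem. □

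**Proof of Theorem 2.** Fix a compact interval $J\subset\mathcal X$ with $\int_J\beta^2f>0$. The empirical distribution function is within $O_P(n^{-1/2})$ of $F$. Hence (5.5) and (5.6) hold uniformly for $x\in J$ and $n^{-1/3}\le h\le\bar h_n$. In this range,
$$M(h)\ge c\{h^{2p+2}+(nh)^{-1}\}. \tag{5.15}$$

*Part 1.* The process $\Lambda$ has a minimizer, since it is continuous and diverges at 0 and at $\infty$. Uniqueness follows from a standard concavity argument. The function $\lambda\mapsto\min_t\{\lambda t^{2p+2}+Z(t)\}$ is concave, and $t^{2p+2}$ is a supergradient for each minimizer $t$. So the minimizer is unique for all but countably many $\lambda>0$. By Fubini's theorem, it is almost surely unique for some fixed $\lambda$.

The map $(y,z)\mapsto(c^{1/\kappa}y,c^{-1/\kappa}z)$ preserves the Poisson intensity. Thus $Z(c\,\cdot)$ has the law of $c^{-2/\kappa}Z(\cdot)$, which transfers uniqueness to $\lambda=1$.

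The Poisson points with $AA'\le4t^2y^{2\kappa}$ contribute nothing to $Z(2t)$. Their contribution to $Z(t)$ is a nondegenerate stable variable independent of $Z(2t)$. Therefore
$$P\{Z(t)>C\Lambda(2t)\}>0\qquad\text{for all }t,C>0. \tag{5.16}$$
Taking $C=1$ gives $P(\tau>t)>0$ for every $t$.

Since $\gamma<1/(2p+3)$, we have $(nh_n)^{-1}=o(h_n^{2p+2})$. By Theorem 1, $M(th_n)/(\theta h_n^{2p+2})$ converges in distribution to $\Lambda(t)$ on compact subsets of $(0,\infty)$. By (5.14), (5.15) and $Z(0+)=\infty$, for every $C$,
$$\lim_{T\to\infty}\liminf_nP\Big\{\inf_{h\in\mathcal H_n\setminus[h_n/T,\,Th_n]}M(h)>Ch_n^{2p+2}\Big\}=1. \tag{5.17}$$
So $h_{\rm OPT}$ exists with probability tending to one, and $\log(h_{\rm OPT}/h_n)$ is tight. The location and value of the minimum are continuous functionals at any path with a unique minimizer. Part 1 follows.

*Part 2.* Choose $N$ so that $h_n=n^{-1/(2p+3)}$. Then
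$$a=1-\frac{2p+2}{(2p+3)\kappa}>0,$$
and $\kappa<\kappa_p$ is equivalent to $2a<1/(2p+3)$. Thus $Q^2=o(1/h_n)$. By Theorem 1, $M(th_n)/h_n^{2p+2}\to\theta t^{2p+2}+\sigma^2\nu/t$ locally uniformly in probability.

In view of (5.15), only $h\le n^{-1/3}$ remains to be excluded. Apply (5.8) with $h_1=n^{-1/3}$. For $x\in J$ there are at most $Cn^{2/3}\sqrt L$ near points, and their weights sum to $1+o(1)$. The Cauchy–Schwarz inequality gives $V(h)\ge cn^{-2/3}L^{-1/2}$, which is of larger order than $h_n^{2p+2}$. □

**Proof of Theorem 3.** For the weight (4.2), inequality (5.2) gives $F(X_{i+k})-F(X_{i-k})\sim2k/n$ uniformly in $k^2\le i\le n-k^2$. On each such interval, $f$ varies by a factor $1+o(1)$. So $\hat w/f\to1$ uniformly where $\hat w>0$. The omitted cells are among those found negligible in Step 4.

On $\mathcal D$, by (5.6) and (A4), the estimated bias in (4.1) divided by $h^{p+1}$ converges to $\mu\beta$ in $L^2(f)$. On $\mathcal S$, by (5.7), the integral of its square is at most $N^{1+o(1)}/n$. For either weight, therefore,
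$$\sup_{1/T\le t\le T}|\hat M(th_n)-M(th_n)|=o_P(h_n^{2p+2}).$$

The bounds (5.14) and (5.15) use only the sets $U_b$ and $J$, on which $\hat w\sim f$. On $J$, the convergence of the estimated bias is uniform over $n^{-1/3}\le h\le\bar h_n$. Hence (5.17) also holds for $\hat M$. The two normalized criteria converge jointly to $(\Lambda,\Lambda)$, and their minimizers converge jointly with them to $(\tau,\tau)$. This proves part 1.

Part 3 follows from (5.17) and $M(h_{\rm OPT})=O_P(h_n^{2p+2})$.

For part 2, take a subsequence that attains the lower limit and along which $c_n/h_n\to t\in[0,\infty]$. If $t$ is 0 or $\infty$, the probability tends to one by (5.17). Otherwise use $M(h_{\rm OPT})\le M(2th_n)$. The lower limit is then at least $P\{\Lambda(t)>C\Lambda(2t)\}$, which is positive by (5.16). □

**Verification of (A4).** If $\kappa>\kappa_p$, then $1-\kappa<1/(2p+5)$. So $N$ can be chosen with $h_n=n^{-1/(2p+5)}$, and (5.5) applies to the pilot fit.

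On the corresponding set $\mathcal D$, the coefficient of order $p+1$ has conditional variance at most $C/\{nh_n^{2p+3}f(x)\}$, whose integral against $f$ tends to zero. Its conditional bias is bounded on $\mathcal D$ and tends to zero on compact subsets of $\mathcal X$. For large $n$, clipping at $\pm\log n$ does not increase the error, and it bounds the contribution of $\mathcal S$ by $4L^2P(\mathcal S)\to0$.

Finally, Rice's estimator $\sum_i(Y_{i+1}-Y_i)^2/\{2(n-1)\}$ is consistent, because $\sum_i\{m(X_{i+1})-m(X_i)\}^2\le n^{o(1)}$. □

## References

Arratia, R., Goldstein, L., Gordon, L., 1989. Two moments suffice for Poisson approximations: the Chen–Stein method. Ann. Probab. 17, 9–25.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press, Cambridge.

Cheng, M.-Y., Hall, P., Titterington, D.M., 1997. On the shrinkage of local linear curve estimators. Statist. Comput. 7, 11–17.

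Deng, W.-S., Chu, C.-K., Cheng, M.-Y., 2001. A study of local linear ridge regression estimators. J. Statist. Plann. Inference 93, 225–238.

Fan, J., Gijbels, I., 1995. Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. J. Roy. Statist. Soc. Ser. B 57, 371–394.

Fan, J., Gijbels, I., 1996. Local Polynomial Modelling and its Applications. Chapman & Hall, London.

Fan, J., Huang, L.-S., 1999. Rates of convergence for the pre-asymptotic substitution bandwidth selector. Statist. Probab. Lett. 43, 309–316.

Gaïffas, S., 2005. Convergence rates for pointwise curve estimation with a degenerate design. Math. Methods Statist. 14, 1–27.

Hall, P., Marron, J.S., 1997. On the role of the shrinkage parameter in local linear smoothing. Probab. Theory Related Fields 108, 495–516.

Hall, P., Marron, J.S., Neumann, M.H., Titterington, D.M., 1997. Curve estimation when the design density is low. Ann. Statist. 25, 756–770.

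Jacobi, C.G.J., 1841. De formatione et proprietatibus determinantium. J. Reine Angew. Math. 22, 285–318.

Kohler, M., Krzyżak, A., Walk, H., 2009. Optimal global rates of convergence for nonparametric regression with unbounded data. J. Statist. Plann. Inference 139, 1286–1296.

Parzen, E., 1979. Nonparametric statistical data modeling. J. Amer. Statist. Assoc. 74, 105–121.

Rice, J., 1984. Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215–1230.

Ruppert, D., Sheather, S.J., Wand, M.P., 1995. An effective bandwidth selector for local least squares regression. J. Amer. Statist. Assoc. 90, 1257–1270.
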